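# The Exponential Cost of Exact Coverage for a Score with Unknown Signs, with Application to Physical Activity Scoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Composite scores are often built by fitting an additive model with $p\ge2$ components and rescaling the fit to run from 0 to 100. Kravitz, Carroll and Ruppert used sample splitting to obtain a large-sample confidence interval for the effect of such a score, and noted that no exact interval was known. We determine the cost of exact coverage, meaning coverage equal to the nominal level at every parameter value. We assume that the score is built and evaluated on the same outcome and that the signs of its coefficients are unknown.

In logistic and normal linear regression, exact intervals fail to shrink at almost every parameter value, so disconnected sets are needed. In the normal model with known variance, let $V$ be the covariance matrix of the fitted coefficients. We show that the minimax expected size of an exact randomized set, over an $\ell_1$ ball of radius $R$, has order $\min\{R,\,2^p(\operatorname{tr}V)^{1/2}\}$. The constants depend only on the level.

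For $V=I/n$ and fixed $R$ there are two thresholds. Exact sets have asymptotically no power when $n=o(2^p)$, which is sharp up to a factor $p^2$. They can shrink uniformly if and only if $n/(p4^p)\to\infty$. Lower bounds with the same exponential rates hold in logistic regression.

**Short title:** The Cost of Exact Coverage

## 1 Introduction

A health index is usually produced in two stages. Several behaviors are first combined into one number, and the association of that number with an outcome is then estimated. When one cohort serves both purposes, the second stage has to account for the error made in the first.

Kravitz, Carroll and Ruppert (2019b), hereafter KCR, treat this problem by averaging over random sample splits. They show that the average is asymptotically equivalent to the solution of stacked estimating equations, and they derive a large-sample interval for the effect $\beta_0$ of the score. A companion paper (Kravitz et al., 2019a) tests $\beta_0=0$ with rejection probability equal to the nominal level, provided that the null distribution can be simulated. KCR point out that they know of no exact interval to go with this test. Later central limit theorems for multiple splits (Fava, 2025, 2026) allow much more general first stages, but they too are asymptotic.

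We ask how far the large-sample interval can be improved toward an exact one. The answer turns on the rescaling of the score from 0 to 100, which makes $\beta_0$ proportional to the $\ell_1$ norm of the $p$ coefficients. An exact confidence set must then cover every positive signed sum of the coefficients as often as it covers the truth. There are typically $2^{p-1}$ such sums.

Our main results show that, in the normal model with known variance, these sums account for the whole cost in expected size. The upper and lower bounds on the minimax size agree up to constants for every dimension, sample size and design. For small noise, and on average over coefficients of comparable size, the bounds agree to first order. The best exact set is then as large as $2^{p-1}$ Wald intervals put together.

The closest earlier work concerns similar tests, whose rejection probability is constant over a null hypothesis or its boundary. Lehmann (1952) and Andrews (2012) showed that unbiasedness, or similarity on the boundary of an orthant, forces poor power. Our Theorem 1 applies their argument, and we claim no novelty for its method. Hirano and Porter (2012) rule out locally unbiased and quantile-unbiased estimation of nondifferentiable functionals.

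In the positive direction, Wijsman (1958) constructs similar tests for polynomial hypotheses by making the polynomial a factor of the power function minus the level; see also Linnik (1968). Van Garderen and van Giersbergen (2021) give similar and nearly similar tests for the union of two coordinate axes. To our knowledge, this literature has no matching bounds as the number of pieces in the hypothesis grows.

Our construction uses Wijsman's idea with a polynomial whose degree is exponential in $p$. The main technical step is a bound on the resulting test that depends on neither the degree nor the dimension. The obstruction we study is also different from the Fieller phenomenon discussed by KCR (see Gleser and Hwang, 1987), since here short conservative intervals exist.

Section 2 identifies the parameter in the physical activity problem. Section 3 builds an exact set from a sample split, and Section 4 states the bounds. Section 5 applies them to the score published by KCR, and Section 6 discusses their scope. The proofs are in the Appendix.

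## 2 Motivating Example: A Score from 0 to 100

KCR model survival by a logistic regression that is additive in eight physical behaviors. Hold the shape of each marginal curve fixed, and let $X_j$ be the $j$th curve, scaled to have range $[0,1]$. With covariates $Z$ that include an intercept, the model becomes

$$
\operatorname{pr}(Y_i=1\mid X_i,Z_i)=H(X_i^T\theta+Z_i^T\gamma),\qquad i=1,\dots,n, \tag{1}
$$

where $H$ is the logistic distribution function. KCR fit their model without constraints, and we likewise leave the signs of the $\theta_j$ free. A confidence set that is exact when the shapes are unknown is also exact in the submodel (1).

To form the score, each term is shifted to have minimum zero, and the sum is scaled to have maximum 100:

$$
f(X;\theta)=\frac{100}{\tau(\theta)}\sum_{j=1}^p\{\theta_jX_j-\min(\theta_j,0)\},
\qquad \tau(\theta)=\sum_{j=1}^p|\theta_j|.
$$

The second stage regresses the outcome on $f(X;\theta)$ and $Z$. Since $X^T\theta$ equals $\tau(\theta)f(X;\theta)/100$ plus a constant, the coefficient of the score is $\beta_0=\tau(\theta)/100$. KCR use mortality in place of survival at this stage, which only reverses the sign. We set $\beta_0=0$ when $\theta=0$.

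Inference about $\beta_0$ is therefore inference about $\tau(\theta)$. The stacked estimator is the plug-in value $\tau(\widehat\theta)/100$.

## 3 Sample Splitting Methodology

### 3.1 Basic Formulation

Throughout, $p\ge2$ and $0<\alpha<1/2$. We consider two models.

- The *logistic model* is (1), with $X_i\in[0,1]^p$ and conditionally independent outcomes. The covariates may be fixed, or random with a distribution that does not involve $\theta$.
- The *normal model* is $Y_i=X_i^T\theta+Z_i^T\gamma+\epsilon_i$, with a fixed design of full rank and independent centered normal errors of known common variance. The least squares estimator satisfies $\widehat\theta\sim N(\theta,V)$, with $V$ known and positive definite.

A confidence set $C\subset[0,\infty)$ for $\tau$ may be randomized. In particular, it may use any number of sample splits. Its *size* $|C|$ is its Lebesgue measure.

For $0<R\le\infty$, let $\Theta_R=\{\theta\in\mathbb R^p:\tau(\theta)\le R\}$. We call $C$ *exact on* $\Theta_R$ if

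$$
\operatorname{pr}_\theta\{\tau(\theta)\in C\}=1-\alpha\qquad\text{for all }\theta\in\Theta_R\text{ and all }\gamma .
$$

We call $C$ *unbiased* if it covers the true value with probability at least $1-\alpha$, and each false value with probability at most $1-\alpha$. Since $\operatorname{pr}_\theta(b\in C)$ is continuous in $\theta$, an unbiased set is exact.

The letters $s$ and $r$ denote sign vectors in $\{-1,1\}^p$, of which there are $N=2^p$. We call $s^T\theta$ a *signed sum*. The largest signed sum is $\tau(\theta)$. In the normal model, put

$$
\sigma_s=(s^TVs)^{1/2},\qquad \omega=(\operatorname{tr}V)^{1/2},\qquad z=\Phi^{-1}(1-\alpha/2).
$$

We also use the decreasing functions

$$
w(d)=\frac{\log(e+d)}{d^2},\qquad \bar w(d)=\min\{1,w(d)\},\qquad d\ge0,
$$

where $w(0)=\infty$.

### 3.2 A Single Split

The construction is for the normal model. Choose a training fraction $q\in(0,1)$, draw an independent $\xi\sim N(0,V)$, and set

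$$
\widehat\theta_{in}=\widehat\theta+\{(1-q)/q\}^{1/2}\xi,\qquad
\widehat\theta_{out}=\widehat\theta-\{q/(1-q)\}^{1/2}\xi .
$$

These estimators are independent, with distributions $N(\theta,V/q)$ and $N\{\theta,V/(1-q)\}$. This is the usual Gaussian form of a sample split (Rasines and Young, 2023).

Fix $b>0$. The hypothesis $\tau(\theta)=b$ is contained in the union of the $N$ hyperplanes $s^T\theta=b$. The validation data give an exact test of any one of them, with acceptance indicator

$$
\psi_s=1\{|s^T\widehat\theta_{out}-b|\le z\sigma_s(1-q)^{-1/2}\}.
$$

We let the training data choose a hyperplane. They may choose the wrong one, so we attach a weight that has mean zero on all the other hyperplanes.

For $x\in\mathbb R^p$, let

$$
d_s(x)=q^{1/2}|s^Tx-b|/\sigma_s .
$$

Let $\widehat s=\widehat s(x)$ minimize $d_s(x)$, with ties broken in a fixed order. Define

$$
\Gamma(x)=\sum_{s\ne\widehat s}w\{d_s(x)\},\qquad \chi(x)=\max\{0,\,1-\Gamma(x)/c\}.
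$$

The constant $c>0$ depends only on $\alpha$ and is fixed in Appendix A.3. Thus $\chi(x)$ is close to one when at most one hyperplane passes near $x$. When $\chi(x)>0$, define the polynomial

$$
M_x(u)=\prod_{s\ne\widehat s}\left\{1-\frac{(s^Tu)^2}{(s^Tx-b)^2}\right\}^2, \tag{2}
$$

and otherwise put $M_x=1$. If $\chi(x)>0$ and $\theta$ lies on a hyperplane that was not chosen, then $M_x(\theta-x)=0$.

Draw $v$ and $v'$ from $N(0,V/q)$, independently of each other and of everything else. With $\mathrm i=\sqrt{-1}$, put

$$
x=\widehat\theta_{in}-v,\qquad \zeta=2v+\mathrm i\sqrt2\,v' .
$$

Given $x$, the quantity $M_x(\zeta)$ is unbiased for $M_x(\theta-x)$. This use of imaginary noise comes from the measurement error literature (Stefanski and Cook, 1995). The acceptance probability for $b$ is

$$
A_b=1-\alpha+E\left[\chi(x)M_x(\zeta)\{\psi_{\widehat s(x)}-(1-\alpha)\}\,\middle|\,\widehat\theta_{in},\widehat\theta_{out}\right]. \tag{3}
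$$

Theorem 3 shows that $A_b$ lies in $[0,1]$.

Finally, draw an independent uniform variable $U$ on $(0,1)$. The set $C_q$ consists of all $b>0$ with $U<A_b$. It also contains 0 when $\widehat\theta^{\,T}V^{-1}\widehat\theta$ is below the $1-\alpha$ quantile of $\chi^2_p$.

### 3.3 Many Splits

One may average $A_b$ over $B$ independent draws of $\xi$, or integrate $\xi$ out, before comparing with $U$. Neither step changes $\operatorname{pr}_\theta(b\in C_q)$ for any $b$ or $\theta$. The coverage and expected size of $C_q$ are therefore the same for every number of splits.

## 4 Finite-Sample Theory

Constants written $K_\alpha$ depend only on $\alpha$ and may change from line to line.

### 4.1 What an Exact Set Must Cover

**Theorem 1.** *In either model, let $C$ be exact on $\Theta_R$, and let $b$ be a real number with $0<b\le R$. For every sign vector $s$ and every $\theta\in\mathbb R^p$ with $s^T\theta=b$,*

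$$
\operatorname{pr}_\theta(b\in C)=1-\alpha .
$$

*If $C$ is always an interval, possibly empty, then at each nonzero $\theta\in\Theta_R$ it contains all the positive signed sums simultaneously with probability at least $1-2\alpha$.*

For almost every $\theta$, some signed sum lies strictly between 0 and $\tau(\theta)$. At such a $\theta$, the length of an exact interval cannot tend to zero in probability. We therefore allow disconnected sets.

### 4.2 The Threshold for Power

The first bound shows that, until $n$ is of order $2^p$, an exact set cannot distinguish any positive value from the truth.

**Theorem 2.** *Let $R<\infty$ and let $C$ be exact on $\Theta_R$. For all $\theta\in\Theta_R$ and $0<b\le R$,*

$$
|\operatorname{pr}_\theta(b\in C)-(1-\alpha)|\le
\begin{cases}
(4eR^2J/N)^{N/2}&\text{in the normal model},\\[2pt]
2^{n/2}(\tanh R)^N&\text{in the logistic model},
\end{cases}
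$$

*where $J=\min_j(V^{-1})_{jj}$.*

The construction of Section 3.2 gives a bound in the other direction.

**Theorem 3.** *In the normal model, for every $q\in(0,1)$, the quantity $A_b$ lies in $[0,1]$, and $C_q$ is exact and unbiased on $\mathbb R^p$. For every $\theta$ and every $b>0$,*

$$
\operatorname{pr}_\theta(b\in C_{1/2})\le K_\alpha\sum_s\bar w\left(\frac{|s^T\theta-b|}{\sigma_s}\right). \tag{4}
$$

Take $V=I/n$ and fix $R$. If $n=o(2^p)$, both bounds in Theorem 2 tend to zero, at a rate that is doubly exponential in $p$.

Now suppose that $n=mp^22^p$ with $m\to\infty$, and fix $\eta>0$. For $b\ge\tau(\theta)+\eta$, the right side of (4) is at most

$$
\frac{K_\alpha\log\{e+\eta(mp2^p)^{1/2}\}}{mp\eta^2}\longrightarrow0 .
$$

An exact set then rejects each such overstated effect with probability tending to one. Hence the threshold $2^p$ is sharp in the normal model, up to a factor $p^2$.

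### 4.3 The Threshold for Shrinking

Understated effects are harder to reject, because they lie among the signed sums.

**Theorem 4.** *In the normal model, for every $p\ge2$, every $V$ and every finite $R>0$,*

$$
\frac1{110}\min(R,\,2^p\omega)\;\le\;\inf_C\sup_{\theta\in\Theta_R}E_\theta|C|\;\le\;K_\alpha\min(R,\,2^p\omega).
$$

*The infimum may be taken over the sets that are exact on $\Theta_R$, or over those that are unbiased there. In the logistic model, every set that is exact on $\Theta_R$ satisfies*

$$
\sup_{\theta\in\Theta_R}E_\theta|C|\ge\tfrac14\min(R,\,2^pn^{-1/2}).
$$

For $V=I/n$ and fixed $R$, the minimax size tends to zero if and only if $n/(p4^p)\to\infty$.

### 4.4 The Constant for Typical Scores

The lower bound in Theorem 4 uses coefficients of very different magnitudes. We next show that the exponential cost remains when the coefficients are comparable and their signs are evident from the data.

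Let $\bar E$ denote expectation when $\theta$ is uniform on $[a,2a]^p$, where $a>0$. Put

$$
\Lambda=z\sum_s\sigma_s,\qquad \kappa=\frac{2^p\omega}{a\sqrt p}.
$$

The quantity $\Lambda$ is the total length of $2^{p-1}$ Wald intervals, one for each pair $\pm s$. The ratio $\kappa$ compares a typical standard error with the typical spacing of the signed sums.

**Theorem 5.** *In the normal model, there is a $\kappa_0>0$, depending only on $\alpha$, such that whenever $\kappa\le\kappa_0$,*

$$
1-K_\alpha\kappa\log(1/\kappa)\;\le\;\frac{\inf_C\bar E|C|}{\Lambda}\;\le\;1+K_\alpha\kappa^{2/7}.
$$

*The infimum may be taken over the sets that are exact on $\mathbb R^p$, or over those that are unbiased there. The set $C_q$ with $q=\kappa^{2/7}$ satisfies the upper bound.*

If $V$ is diagonal, the usual Wald interval for $\tau$ has length $2z\omega$, and $\Lambda$ is exactly $2^{p-1}$ times that length. On the cube $[a,2a]^p$, the coverage error of the Wald interval is at most the probability of estimating some sign incorrectly. By Chebyshev's inequality this is at most $\omega^2/a^2\le\kappa^2$. The factor $2^{p-1}$ is thus paid even where the Wald interval is already very accurate.

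## 5 Application to the Physical Activity Score

We use only the published summary of the score. Table 4 of KCR assigns its eight components

$$
10,\ 30,\ 3,\ 25,\ 2,\ 6,\ 14,\ 10
$$

points. Suppose that these are the population weights $100|\theta_j|/\tau(\theta)$.

### 5.1 Unknown Signs

The subset sums of these weights include every integer from 0 to 49 except 1, 4 and 7. The positive signed sums are therefore all the even numbers from 2 to 100 except 86, 92 and 98.

By Theorem 1, an exact 95% set covers each of these 47 percentages of $\beta_0$ with probability 0.95. An exact 95% interval contains both $\beta_0$ and $\beta_0/50$ with probability at least 0.90. This holds in the logistic model for a cohort of any size.

In a normal model with eight uncorrelated coefficient estimates, Theorem 5 gives a limiting size ratio of 128. For size proportional to $n^{-1/2}$, this corresponds to a factor of $128^2=16{,}384$ in sample size.

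### 5.2 Known Signs

If all signs and all shapes are known, then $\tau$ is linear in $\theta$ and our lower bounds do not apply. Known signs alone do not rescue exact intervals in the KCR model, because the best amount of sleep is also estimated.

Write the concave sleep term as $\lambda(2mX-X^2)$, with $X\in[0,1]$, $\lambda>0$ and $0<m<1$. It contributes $\lambda\max(m,1-m)^2$ to $\tau$. Suppose that the true value is $m_0<1/2$, and that another component, known to be positive, has coefficient $\theta_1>\lambda/4$.

Vary $m$ while replacing $\theta_1$ by $\theta_1+\lambda(m_0^2-m^2)$. For $m$ slightly above $1/2$, the sign constraints hold and the total range has the constant value

$$
b=\tau-\lambda(1-2m_0),
$$

where $\tau$ is the true total range. The probability of covering $b$ is analytic along this path, by Appendix A.1. For an exact set it therefore equals $1-\alpha$ at $m_0$ as well.

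An exact interval thus has length at least $\lambda(1-2m_0)$ with probability at least $1-2\alpha$. This length is the difference in log odds between the shortest and the longest sleepers.

## 6 Discussion

The gap between the exact test and the large-sample interval of KCR has a geometric explanation. The hypothesis $\beta_0=0$ is a single value of $\theta$. Every other attainable value of $\beta_0$ corresponds to a surface with $2^p$ faces, and exactness on a face extends to the whole hyperplane that contains it. No choice of splitting scheme avoids this.

Our lower bounds concern coverage *equal* to $1-\alpha$. They apply to unbiased sets and to sets obtained by inverting exactly uniform p-values. They do not apply to conservative intervals. In the normal model, a union bound shows that

$$
\tau(\widehat\theta)\pm\max_s\sigma_s\,\{2\log(2^p/\varepsilon)\}^{1/2}
$$

has coverage at least $1-\varepsilon$. Replacing it by the empty set with probability $\alpha$ gives coverage within $\varepsilon$ of $1-\alpha$. For $V=I/n$ and any fixed tolerance, a sample size polynomial in $p$ is therefore enough. The same is true of point estimation of the $\ell_1$ norm (Cai and Low, 2011).

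The set $C_q$ is meant to show that the lower bounds are sharp. It is randomized, its constants are large, and we do not recommend it for data analysis. The results instead support the use of approximate or conservative intervals for $\beta_0$. The test (3) may have other uses, since its analysis applies to any finite family of hyperplanes.

The lower bounds for the normal model remain true when the error variance is unknown. We have not proved matching upper bounds in that case, or in the logistic model.

## Appendix: Technical Arguments

### A.1 Assumptions and Preliminary Facts

The indicator $1(b\in C)$ is assumed to be jointly measurable in $b$, the data and the randomization. Then, as in Pratt (1961),

$$
E_\theta|C|=\int_0^\infty\operatorname{pr}_\theta(b\in C)\,db. \tag{A.1}
$$

The lower bounds are proved with $\gamma$ held fixed. In the normal model we first replace the columns of $X$ by their residuals on $Z$, which changes only the meaning of $\gamma$. The data then consist of $\widehat\theta$ and an independent part whose law does not involve $\theta$. We treat that part as additional randomization.

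The letter $K$ denotes an absolute constant that may change from line to line.

*Analyticity.* For fixed $b$, put

$$
F(\theta)=\operatorname{pr}_\theta(b\in C)-(1-\alpha).
$$

This is the expectation of a variable bounded by one in absolute value. In the normal model it is a Gaussian convolution, so it is entire.

For the logistic model, note that for real $\eta$ and $y$,

$$
|1+e^{\eta+\mathrm iy}|^2=(1+e^\eta)^2-4e^\eta\sin^2(y/2)\ge(1+e^\eta)^2\cos^2(y/2).
$$

Consider complex $\theta$ with $\|\operatorname{Im}\theta\|_1<\pi/2$. For each observation, the two outcome probabilities are holomorphic in $\theta$, and their moduli sum to at most $\sqrt2$, uniformly in the covariates. Hence $F$ is holomorphic on this region and

$$
|F(\theta)|\le2^{n/2}. \tag{A.2}
$$

*The standard errors.* For a uniformly random sign vector,

$$
E\sigma_s^2=\omega^2,\qquad E\sigma_s^4=\omega^4+2\sum_{j\ne k}V_{jk}^2\le3\omega^4 .
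$$

By the Paley–Zygmund inequality, at least $N/12$ sign vectors have $\sigma_s\ge\omega/\sqrt2$. Consequently

$$
N\omega/17\le\sum_s\sigma_s\le N\omega. \tag{A.3}
$$

*The weight function.* The function $\bar w$ is integrable on $[0,\infty)$. It satisfies

$$
\bar w(d)\le2d^{-3/2},\qquad \bar w(d/2)\le4\bar w(d),\qquad \bar w(d+3)\ge k_0\bar w(d),
$$

for an absolute constant $k_0\in(0,1)$. If $g\sim N(0,1)$, then separating the event $|g|>d/2$ gives

$$
\{E\bar w(|d+g|)^2\}^{1/2}\le\bar w(d/2)+e^{-d^2/16}\le K\bar w(d). \tag{A.4}
$$

### A.2 Proofs of Theorems 1 and 2

*Theorem 1.* On the set

$$
\{\theta:s^T\theta=b,\ s_j\theta_j>0\text{ for all }j\}
$$

we have $\tau(\theta)=b$, so $F=0$ there. This set is nonempty and relatively open in the hyperplane $s^T\theta=b$. By analyticity, $F$ vanishes on the whole hyperplane.

For the last assertion, the smallest and largest positive signed sums are each missed with probability $\alpha$. An interval that contains both contains all the others. $\square$

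*Theorem 2.* Fix a coordinate $j$, chosen in the normal model so that $(V^{-1})_{jj}=J$. Let $G(t)$ be the value of $F$ after $t$ is added to $\theta_j$. By Theorem 1, $G$ vanishes at the $N$ points

$$
t_s=s_j(b-s^T\theta)=s_jb-\theta_j-\sum_{k\ne j}s_js_k\theta_k,
$$

and $|t_s|\le2R$. Since $b>0$, the $t_s$ are distinct affine functions of $\theta$. They are therefore distinct numbers for $\theta$ in a dense subset of $\Theta_R$. By continuity it suffices to treat such $\theta$.

In the normal model, differentiating the likelihood $N$ times gives

$$
|G^{(N)}(t)|\le J^{N/2}E|\mathrm{He}_N(g)|\le J^{N/2}(N!)^{1/2},
$$

where $\mathrm{He}_N$ is the monic Hermite polynomial and $g\sim N(0,1)$. The error formula for polynomial interpolation at the $N$ zeros now gives

$$
|G(0)|\le\frac{\sup_t|G^{(N)}(t)|}{N!}\prod_s|t_s|
\le\frac{(2R)^NJ^{N/2}}{(N!)^{1/2}}\le(4eR^2J/N)^{N/2}.
$$

In the logistic model, $t\mapsto\tanh(t/2)$ maps the strip $|\operatorname{Im}t|<\pi/2$ conformally onto the unit disc. Jensen's formula and (A.2) give

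$$
|G(0)|\le2^{n/2}\prod_s|\tanh(t_s/2)|\le2^{n/2}(\tanh R)^N. \qquad\square
$$

### A.3 A Dimension-Free Bound for the Weight in Section 3.2

Write $E_y$ for expectation over $(v,v')$ with $\widehat\theta_{in}=y$ held fixed, so that $x=y-v$.

**Lemma 1.** *There is an absolute constant $K_1$ such that, for $0<c\le1/128$ and all $b$, $q$ and $y$,*

$$
E_y\{\chi(x)|M_x(\zeta)-1|\}\le K_1c\,E_y\{1-\chi(x)\}, \tag{A.5}
$$

$$
E_y\{1-\chi(x)\}\le K_1c^{-1}\sum_s\bar w\{d_s(y)\}. \tag{A.6}
$$

*Proof.* Number the sign vectors $1,\dots,N$ so that $d_1(y)\le\dots\le d_N(y)$. This order does not depend on $(v,v')$. If $s$ is the $j$th sign vector, put

$$
g_j=q^{1/2}s^Tv/\sigma_s,\qquad g_j'=q^{1/2}s^Tv'/\sigma_s .
$$

For each $j$ these are independent standard normal variables, and $|d_j(x)-d_j(y)|\le|g_j|$. We use nothing about their dependence across $j$. Define

$$
a_j=\bar w\{d_j(y)\},\qquad S=\sum_{j\ge2}a_j,\qquad D=\min\{c,\Gamma(x)\}=c\{1-\chi(x)\}.
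$$

*Step 1: the moments of $D$.* The sum $\Gamma(x)$ omits the largest of the $N$ terms $w\{d_j(x)\}$. It is therefore at most the sum that omits term 1, and so $D\le\sum_{j\ge2}\bar w\{d_j(x)\}$. Minkowski's inequality and (A.4) give

$$
(E_yD^2)^{1/2}\le K\min(c,S). \tag{A.7}
$$

This proves (A.6).

For a lower bound, let $I_j=1(|g_j|\le3)$. Then $w\{d_j(x)\}\ge k_0a_jI_j$. When $I_1=1$, the largest of the numbers $a_jI_j$ is $a_1$. Whichever term $\Gamma(x)$ omits, we then have

$$
\Gamma(x)\ge k_0\sum_{j\ge2}a_jI_j .
$$

Each $I_j$ is zero with probability at most $1/9$. By Markov's inequality, $\sum_{j\ge2}a_j(1-I_j)$ exceeds $S/2$ with probability at most $2/9$. Thus $\Gamma(x)\ge k_0S/2$ with probability at least $2/3$, and $E_yD\ge(k_0/3)\min(c,S)$. With (A.7), this gives

$$
(E_yD^2)^{1/2}\le K\,E_yD. \tag{A.8}
$$

*Step 2: a simultaneous bound on the noise.* Put

$$
Q=\max_j\,(g_j^2+g_j'^2-4\log j),\qquad t_j=(Q+4\log j)^{1/2}.
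$$

Then $Q\ge0$, and a union bound gives

$$
\operatorname{pr}(Q>u)\le\sum_jj^{-2}e^{-u/2}\le2e^{-u/2},\qquad u\ge0. \tag{A.9}
$$

Also $g_k^2+g_k'^2\le t_j^2$ whenever $k\le j$.

Suppose that $\chi(x)>0$. Then

$$
\sum_{s\ne\widehat s}d_s(x)^{-2}\le\Gamma(x)<1 .
$$

At least $j-1$ of the first $j$ sign vectors appear in this sum. Hence some $k\le j$ has $d_k(x)\ge(j-1)^{1/2}$. For that $k$,

$$
(j-1)^{1/2}\le d_k(y)+t_j\le d_j(y)+t_j\le d_j(x)+2t_j .
$$

It follows that $j^{1/2}\le1+d_j(x)+2t_j\le\{e+d_j(x)\}(1+t_j)$. Take logarithms and use $8\log(1+t)\le8t\le t^2/2+32$. This gives

$$
t_j^2=Q+4\log j\le Q+8\log\{e+d_j(x)\}+t_j^2/2+32 .
$$

Therefore, for all $j$ at once,

$$
g_j^2+g_j'^2\le t_j^2\le(2Q+80)\log\{e+d_j(x)\}. \tag{A.10}
$$

*Step 3: the product.* Still suppose that $\chi(x)>0$. If $s\ne\widehat s$ is the $j$th sign vector, (A.10) gives

$$
\frac{|s^T\zeta|^2}{(s^Tx-b)^2}=\frac{4g_j^2+2g_j'^2}{d_j(x)^2}\le(8Q+320)\,w\{d_j(x)\}.
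$$

For complex numbers $u_j$,

$$
\Big|\prod_j(1-u_j)^2-1\Big|\le\exp\Big(2\sum_j|u_j|\Big)-1 .
$$

Put $L=16Q+640$. Since $\Gamma(x)=D<c$ when $\chi(x)>0$, we obtain

$$
\chi(x)|M_x(\zeta)-1|\le e^{LD}-1\le DLe^{cL}.
$$

The same bound is trivial when $\chi(x)=0$.

For $c\le1/128$ we have $L^2e^{2cL}\le L^2e^{10+Q/4}$. By (A.9), its expectation is bounded by an absolute constant. The Cauchy–Schwarz inequality and (A.8) now give

$$
E_y\{\chi(x)|M_x(\zeta)-1|\}\le K\,E_yD=Kc\,E_y\{1-\chi(x)\},
$$

which is (A.5). $\square$

From now on, $c=\min(1/128,\ \alpha/K_1)$.

### A.4 Proof of Theorem 3

*The range of $A_b$.* By Lemma 1, the integrand in (3) is absolutely integrable, both conditionally and unconditionally. Its conditional expectation is real, because replacing $v'$ by $-v'$ conjugates it. With $y=\widehat\theta_{in}$ and $\widehat\theta_{out}$ fixed, rewrite (3) as

$$
A_b=E_y(\chi\psi_{\widehat s})+(1-\alpha)E_y(1-\chi)
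+E_y\big[\chi\{M_x(\zeta)-1\}\{\psi_{\widehat s}-(1-\alpha)\}\big].
$$

By (A.5), the last term is at most $\alpha E_y(1-\chi)$ in absolute value. Since $\alpha<1/2$,

$$
0\le A_b\le E_y(\chi\psi_{\widehat s})+E_y(1-\chi)\le1. \tag{A.11}
$$

*Exactness and unbiasedness.* The vectors $x=\widehat\theta_{in}-v$ and $\widehat\theta_{in}+v$ are independent, each with covariance $2V/q$. Given $x$, therefore,

$$
\zeta=\theta-x+G_1+\mathrm iG_2,
$$

where $G_1$ and $G_2$ are independent $N(0,2V/q)$ vectors.

The law of $G_1+\mathrm iG_2$ is unchanged by multiplication by any complex number of modulus one. Every homogeneous polynomial of positive degree in this vector thus has mean zero. It follows that

$$
E\{M_x(\zeta)\mid x\}=M_x(\theta-x).
$$

Let $P_s=\operatorname{pr}_\theta(\psi_s=1)$. Since $\widehat\theta_{out}$ is independent of $(x,\zeta)$,

$$
\operatorname{pr}_\theta(b\in C_q)=1-\alpha+E\big[\chi(x)M_x(\theta-x)\{P_{\widehat s(x)}-(1-\alpha)\}\big]. \tag{A.12}
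$$

Suppose that $\tau(\theta)=b$, so that $r^T\theta=b$ for some $r$, and consider an $x$ with $\chi(x)>0$. If $\widehat s(x)=r$, then $P_{\widehat s(x)}=1-\alpha$. Otherwise the factor of $M_x(\theta-x)$ indexed by $r$ is zero. In both cases the integrand in (A.12) vanishes, which proves exactness for $b>0$.

For general $\theta$, we have $M_x(\theta-x)\ge0$ and $P_s\le1-\alpha$. Thus (A.12) is at most $1-\alpha$, which proves unbiasedness for $b>0$. At $b=0$, the chi-squared test is exact and unbiased.

*The bound (4).* Take $q=1/2$ and put $\delta_s=|s^T\theta-b|/\sigma_s$. Then

$$
P_s\le\Phi(z-\delta_s/\sqrt2)\le K_\alpha\bar w(\delta_s).
$$

The variable $d_s(\widehat\theta_{in})$ has the law of $|\delta_s/\sqrt2+g|$ with $g\sim N(0,1)$. By (A.6) and (A.4),

$$
E(1-\chi)\le K_\alpha\sum_s\bar w(\delta_s).
$$

Now use (A.11) and $\chi\psi_{\widehat s}\le\sum_s\psi_s$. $\square$

### A.5 Proof of Theorem 4

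*Upper bound.* Integrate (4) over $b$. By (A.1) and (A.3),

$$
E_\theta|C_{1/2}|\le K_\alpha\sum_s\sigma_s\le K_\alpha N\omega .
$$

The set $C_{1/2}\cap[0,R]$ is exact and unbiased on $\Theta_R$, and its size is also at most $R$.

*Lower bound.* Take $\theta_j=R2^{-j}$ for $j=1,\dots,p$. The signed sums are the odd multiples of $R/N$ in $(-R,R)$, each occurring once. The open intervals of radius $R/N$ around the positive signed sums are disjoint and lie in $(0,R)$.

In the normal model, suppose that $s^T\theta>0$ and $|b-s^T\theta|<\min(R/N,\sigma_s)$. The point

$$
\theta'=\theta+Vs\,(b-s^T\theta)/\sigma_s^2
$$

satisfies $s^T\theta'=b$ and lies within Mahalanobis distance 1 of $\theta$. Theorem 1 and the Neyman–Pearson lemma give

$$
\operatorname{pr}_\theta(b\in C)\ge\Phi\{\Phi^{-1}(1-\alpha)-1\}\ge\Phi(-1).
$$

Use (A.1), the symmetry $\sigma_s=\sigma_{-s}$, and the count preceding (A.3):

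$$
E_\theta|C|\ge\Phi(-1)\sum_s\min(R/N,\sigma_s)
\ge\frac{\Phi(-1)}{12\sqrt2}\min(R,N\omega)\ge\frac{\min(R,N\omega)}{110}.
$$

In the logistic model, suppose instead that $|b-s^T\theta|<\min(R/N,n^{-1/2})$. We reach the hyperplane $s^T\theta'=b$ by changing $\theta_1$ by less than $n^{-1/2}$. The second derivative of $\log(1+e^\eta)$ is at most $1/4$, so the Kullback–Leibler divergence between the two laws is at most $1/8$.

By Pinsker's inequality, their total variation distance is at most $1/4$. Hence $\operatorname{pr}_\theta(b\in C)\ge1-\alpha-1/4\ge1/4$. Integrating over these $b$ proves the claim. $\square$

### A.6 Proof of Theorem 5

*Spacing of the signed sums.* Ball (1986) proved that every hyperplane section of a unit cube has volume at most $\sqrt2$. Suppose that $s$ and $r$ differ in $k\ge1$ coordinates. When $\theta$ is uniform on $[a,2a]^p$, the variable $(s-r)^T\theta$ is a sum of $k$ independent uniform variables on intervals of length $2a$. Its density is therefore at most

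$$
f_{sr}=\frac1{a\sqrt{2k}} .
$$

The same bound holds for $(s-r)^T\widehat\theta$ and $(s-r)^Tx$, which add independent noise to it. We also have

$$
\sum_{k=1}^p\binom pk\frac1k\le2\sum_{k=0}^p\binom pk\frac1{k+1}\le\frac{4N}p .
$$

Since $\sum_r\sigma_r^2=N\omega^2$, the Cauchy–Schwarz inequality gives, for each $s$,

$$
\sum_{r\ne s}f_{sr}\le\sqrt2\,\kappa/\omega,\qquad
\sum_{r\ne s}\sigma_rf_{sr}\le\sqrt2\,\kappa. \tag{A.13}
$$

*Upper bound.* We integrate (A.11) over $b>0$. The real numbers $b$ for which $\psi_s=1$ form an interval of length $2z\sigma_s(1-q)^{-1/2}$. The intervals for $s$ and $-s$ are reflections of each other about zero. Hence the first term of (A.11) contributes at most $\Lambda(1-q)^{-1/2}$.

For the second term, use

$$
1-\chi(x)\le\frac2c\sum_{s\ne\widehat s}d_s(x)^{-3/2}.
$$

If $s\ne\widehat s$ and $d_s(x)=d$, then some $r\ne s$ has $d_r(x)\le d$. For that $r$,

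$$
|(s-r)^Tx|\le q^{-1/2}(\sigma_s+\sigma_r)d .
$$

For fixed $d$, the event that such an $r$ exists does not involve $b$. By (A.13), its probability is at most $\min(1,\lambda_sd)$, where

$$
\lambda_s=3\kappa q^{-1/2}(1+\sigma_s/\omega).
$$

In the $s$th term, change variables from $b$ to $d=d_s(x)$. This gives

$$
\begin{aligned}
\bar E\int_0^\infty\{1-\chi(x)\}\,db
&\le\frac4{c\sqrt q}\sum_s\sigma_s\int_0^\infty u^{-3/2}\min(1,\lambda_su)\,du\\
&=\frac{16}{c\sqrt q}\sum_s\sigma_s\lambda_s^{1/2}
\;\le\;K_\alpha q^{-3/4}\kappa^{1/2}\Lambda .
\end{aligned}
$$

The last step uses $\sum_s\sigma_s(1+\sigma_s/\omega)\le2N\omega$ and (A.3). Taking $q=\kappa^{2/7}$, which is at most $1/2$ for small $\kappa_0$, proves the upper bound.

*Lower bound.* Let $C$ be exact on $\mathbb R^p$. Put

$$
\mathcal A_b(y)=\operatorname{pr}(b\in C\mid\widehat\theta=y),\qquad h_s=Vs/\sigma_s .
$$

Fix $b>0$ and restrict $\theta$ to the hyperplane $s^T\theta=b$. Then $T=(s^T\widehat\theta-b)/\sigma_s$ is standard normal and independent of $\widehat\theta-Th_s$. The latter statistic follows a full normal location family on the hyperplane, so it is complete. Theorem 1 and Fubini's theorem therefore give

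$$
\int\mathcal A_{s^Tu}(u+th_s)\,\phi(t)\,dt=1-\alpha \tag{A.14}
$$

for almost every $u$ with $s^Tu>0$. Here $\phi$ is the standard normal density.

Let $\ell=\{2\log(1/\kappa)\}^{1/2}$, which exceeds $z$ for small $\kappa_0$. For any function $A$ with values in $[0,1]$,

$$
\{A(t)-1(|t|\le z)\}\{\phi(z)-\phi(t)\}\ge0 .
$$

Integrate this over $[-\ell,\ell]$, and use (A.14) and $\Phi(-\ell)\le\kappa$. For almost every $u$ with $s^Tu>0$,

$$
\int_{-\ell}^{\ell}\mathcal A_{s^Tu}(u+th_s)\,dt\ge2z-2\kappa/\phi(z). \tag{A.15}
$$

Let $\mu$ be the marginal density of $\widehat\theta$. We have

$$
\|h_s\|_1\le\sum_jV_{jj}^{1/2}\le\sqrt p\,\omega .
$$

Translating the uniform density on the cube by $h$ changes it by at most $2\|h\|_1/a$ in $L^1$. Convolution does not increase this distance. Hence, for $|t|\le\ell$,

$$
\int|\mu(u+th_s)-\mu(u)|\,du\le2\ell\sqrt p\,\omega/a=2\ell\kappa p/N\le\ell\kappa. \tag{A.16}
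$$

Let $\mathcal I_s$ be the interval with center $s^T\widehat\theta$ and radius $\ell\sigma_s$. Substitute $\widehat\theta=u+th_s$ and $b=s^Tu$, for which the Jacobian is $\sigma_s$. By (A.15) and (A.16),

$$
\begin{aligned}
\bar E|C\cap\mathcal I_s|
&=\sigma_s\int_{-\ell}^{\ell}\int_{s^Tu>0}\mathcal A_{s^Tu}(u+th_s)\,\mu(u+th_s)\,du\,dt\\
&\ge\sigma_s\left[\{2z-2\kappa/\phi(z)\}\int_{s^Tu>0}\mu(u)\,du-2\ell^2\kappa\right].
\end{aligned}
$$

The last integrals for $s$ and $-s$ add to one, so

$$
\sum_s\bar E|C\cap\mathcal I_s|\ge\{z-\kappa/\phi(z)-2\ell^2\kappa\}\sum_s\sigma_s .
$$

It remains to subtract the overlaps. The overlap of two intervals, integrated over the difference of their centers, equals the product of their lengths. Thus

$$
\bar E|\mathcal I_s\cap\mathcal I_r|\le4\ell^2\sigma_s\sigma_rf_{sr}.
$$

By (A.13), the sum over unordered pairs is at most $3\ell^2\kappa\sum_s\sigma_s$. Bonferroni's inequality now gives

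$$
\bar E|C|\ge\{z-\kappa/\phi(z)-5\ell^2\kappa\}\sum_s\sigma_s
\ge\Lambda\{1-K_\alpha\kappa\log(1/\kappa)\}.
$$

Unbiased sets are exact and $C_q$ is unbiased, so both bounds hold for either class. $\square$
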